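# ON THE TRACE OF THE HESSIAN AND THE COMPLEXITY OF HAZAN-TYPE ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a convex $C^2$ function over a compact convex set given by a linear minimization oracle, assuming that the Hessian is bounded on the whole space in a unitarily invariant norm. Only oracle calls are counted, the dimension is unrestricted, and the output is a convex combination of the starting point and the oracle's answers. For every such norm we determine the optimal error after $k$ calls, up to powers of $\ln k$. For the trace norm its exact order is $1/k^2$. For every fixed Schatten exponent $p>1$ it is $1/k$, up to logarithms.

**Key words.** Symmetric programming, Frank-Wolfe algorithm, oracle complexity, unitarily invariant norms

**AMS subject classifications.** 90C25, 90C60, 17C99

## 1. Introduction

In [1] L. Faybusovich extended Hazan's algorithm [2] to symmetric cones. A system of $m$ linear inequalities is solved to accuracy $\epsilon$ by $O(\ln m/\epsilon^2)$ Frank-Wolfe steps applied to a log-sum-exp function $f_K$. The analysis needs the largest eigenvalue of the Hessian of $f_K$. The proof of Proposition 5 in [1], however, bounds the whole *trace* of the Hessian, and this extra information is never used. We ask what it is worth. More generally, which norms of the Hessian allow one to beat the Frank-Wolfe rate $1/k$?

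We answer this for every unitarily invariant norm $\nu$. Let $\tau(N)=N/\nu(I_N)$. Suppose that the Hessian has norm at most $1$ everywhere and that the feasible set has diameter at most $1$. In the oracle model of Section 2, the optimal dimension-free error after $k$ linear minimizations is

$$\frac1k\,\min_{1\le j\le k}\frac{\tau(2^j)}{j},$$

up to powers of $\ln k$ (Theorem 2). No modulus of continuity of the Hessian is assumed. Thus the complexity depends on sums of up to exponentially many eigenvalues. For the trace the order is exactly $1/k^2$, and the number of eigenvector computations in [1] can be replaced by its square root. For any Schatten exponent $p>1$, the Frank-Wolfe method is already optimal up to logarithms. So the exponent of the rate jumps from $2$ to $1$ at the very norm that appears in [1].

The classical lower bound [3], [4] uses $\|x\|^2$ on a simplex of dimension about $k$. It settles the operator norm, but for the Schatten $p$-norm it gives only $k^{-1-1/p}$. The effect of the curvature of the feasible set is studied in [5], [6], [7]; we assume nothing about that set. Siegel and Xu [8] obtain faster rates for greedy approximation from dictionaries of small entropy. Their objective is a squared distance, and their iterates need not stay in the convex hull.

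The work closest to our upper bound concerns nonsmooth optimization over the $\ell_1$ ball. In [9] the number of subgradient queries is bounded through shattered trees. In [10], [11] it is bounded through deep cuts at the Steiner point, following [12]. We take from these papers the principle that a set of small Gaussian width survives few deep cuts. We apply it to approximate subdifferentials, and we use the Wills functional to avoid a logarithmic loss. Our lower bound rests on a martingale inequality on trees. We turn it into a smooth convex function by the method of Pisier [13] and Burkholder [14].

## 2. Basic concepts

Throughout this paper:

- $V$ is a finite-dimensional Euclidean space;
- $f:V\to\mathbf R$ is convex and twice continuously differentiable, with Hessian $H_f$;
- $\lambda_1(H)\ge\lambda_2(H)\ge\dots$ are the eigenvalues of $H\succeq0$, padded with zeros;
- $\Gamma_N(f)=\sup_{x\in V}\sum_{j\le N}\lambda_j(H_f(x))$, so that $\Gamma_\infty(f)=\sup_{x\in V}\operatorname{Tr}H_f(x)$;
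- $C\subset V$ is compact and convex, of diameter at most $D$, and $x^*$ minimizes $f$ on $C$;
- $w_E(Y)=\mathbf E\max_{y\in Y}\langle y,g\rangle$, where $g$ is a standard Gaussian vector in a subspace $E$;
- $c_1,c_2,\dots$ are positive absolute constants.

Given $q\in V$, an *oracle with error* $\eta$ returns $s\in C$ such that $\langle q,s\rangle\le\min_{x\in C}\langle q,x\rangle+\eta$. It is *exact* if $\eta=0$.

A *method* is given $V,f,D$ and a point $x_0\in C$. It calls the oracle adaptively and outputs a convex combination of $x_0$ and the answers. Computations involving $f$ are not counted. For a deterministic method with feasible output the restriction to convex combinations is automatic, since their set could be all of $C$.

Let $\nu$ be a norm on finitely supported real sequences, invariant under permutations and changes of signs. Write $\nu(H)=\nu(\lambda(H))$ and put

$$\tau(N)=\frac{N}{\nu(I_N)},\qquad \mu(k)=\min_{1\le j\le k}\frac{\tau(2^j)}{j}.$$

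Let $\mathcal E_k(\nu)$ be the infimum, over possibly randomized methods with $k$ calls, of the worst expected error $f(x)-f(x^*)$. The worst case is over all $V,f,C,x_0$ and exact oracles such that $\sup_V\nu(H_f)\le1$ and $D=1$.

**PROPOSITION 1.** *The function $\tau$ is nondecreasing. For $H\succeq0$ and $N,k\ge1$,*

$$\sum_{j\le N}\lambda_j(H)\le\tau(N)\nu(H),\qquad \nu(H)\le\sum_j\frac{\lambda_j(H)}{\tau(j)},\tag{2.1}$$

$$\tau(N)\ge\tfrac13\,\mu(k)\min\{\log_2(2N),k\}.\tag{2.2}$$

*Proof.* The norm $\nu$ is monotone on nonnegative sequences. Truncating $\lambda(H)$ after $N$ terms and averaging over their permutations gives the first inequality. For $H=I_{N-1}$ it reads $\tau(N-1)\le\tau(N)$. By the triangle inequality,

$$\nu(H)\le\sum_N(\lambda_N-\lambda_{N+1})\frac N{\tau(N)}\le\sum_N(\lambda_N-\lambda_{N+1})\sum_{j\le N}\frac1{\tau(j)}=\sum_j\frac{\lambda_j}{\tau(j)}.$$

If $N\ge2$ and $i=\lfloor\log_2N\rfloor$, then $\tau(N)\ge\mu(k)\min\{i,k\}$ and $\log_2(2N)\le3i$. Finally, $\tau(1)\ge\tau(2)/2\ge\mu(k)/2$. □

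## 3. Auxiliary functions

For $x\in V$ and $\delta>0$ let

$$\psi_x(y)=\sup_{z\in V}\{\langle y,z\rangle-f(x+z)+f(x)\}\ge0,\qquad Y_\delta(x)=\{y:\psi_x(y)\le\delta\}.$$

The set $Y_\delta(x)$ is the $\delta$-subdifferential of $f$ at $x$. It is compact and convex, and it contains $\nabla f(x)$.

**PROPOSITION 2.** *If $\Gamma_N(f)\le\Gamma$, then $Y_\delta(x)$ lies in a ball of radius $\sqrt{2\delta\Gamma}$, and $w_E(Y_\delta(x))\le\sqrt{2\delta\Gamma}$ whenever $\dim E\le N$.*

*Proof.* For $y\in Y_\delta(x)$ and all $z$ we have $\langle y-\nabla f(x),z\rangle\le\delta+\Gamma\|z\|^2/2$. This proves the first claim.

Let $P$ be the orthogonal projection onto $E$. Gaussian integration by parts gives

$$\frac d{dt}\mathbf Ef(x+\sqrt t\,g)=\frac12\mathbf E\operatorname{Tr}\big(PH_f(x+\sqrt t\,g)P\big)\le\frac\Gamma2 .$$

Hence

$$\sqrt t\,w_E(Y_\delta(x))\le\delta+\mathbf Ef(x+\sqrt t\,g)-f(x)\le\delta+t\Gamma/2.$$

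It remains to optimize over $t>0$. □

Let $Y$ be a nonempty compact convex subset of a Euclidean space $E$. Its Wills functional, in the Gaussian normalization, is

$$W(Y)=(2\pi)^{-\dim E/2}\int_Ee^{-\operatorname{dist}(z,Y)^2/2}\,dz=\mathbf E\exp\max_{y\in Y}\Big(\langle y,g\rangle-\frac{\|y\|^2}2\Big).$$

We have

$$1\le W(Y)\le e^{w_E(Y)}.\tag{3.1}$$

The left inequality follows by comparison with a single point. The right one is McMullen's inequality [15], in the form given by Vitale [16]. We also use Grünbaum's inequality for log-concave densities [17, Lemma 5.12]: a halfspace containing the centroid has probability at least $1/e$.

For $\rho>0$ let $q_\rho(Y)$ be the centroid of the log-concave density proportional to $\exp(-2\operatorname{dist}(z,Y)^2/\rho^2)$. The gradient of this density integrates to zero. Hence $q_\rho(Y)$ is also the mean of the point of $Y$ nearest to $z$, and so $q_\rho(Y)\in Y$.

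**PROPOSITION 3.** *Let $Y_0\supset\dots\supset Y_r$, $r\ge1$, be nonempty compact convex subsets of $E$. Suppose that there are unit vectors $u_1,\dots,u_r\in E$ with*

$$\langle u_i,y-q_\rho(Y_{i-1})\rangle\le-\rho\quad\text{for all }y\in Y_i .$$

*Then $r\rho<7w_E(Y_0)$.*

*Proof.* By scaling, assume $\rho=2$. Split the integral defining $W(Y_i)$ by the sign of $\langle u_i,z-q_2(Y_{i-1})\rangle$. Since $Y_i\subset Y_{i-1}$, Grünbaum's inequality bounds the negative part by $(1-e^{-1})W(Y_{i-1})$.

For $z$ in the other part and $y\in Y_i$ we have $\langle u_i,z-y\rangle\ge2$, so that $\|z-2u_i-y\|^2\le\|z-y\|^2-4$. Thus

$$\operatorname{dist}(z,Y_i)^2\ge\operatorname{dist}(z-2u_i,Y_i)^2+4,$$

and this part is at most $e^{-2}W(Y_i)$. Consequently

$$W(Y_i)\le\frac{1-e^{-1}}{1-e^{-2}}W(Y_{i-1})=\frac{W(Y_{i-1})}{1+e^{-1}}.$$

By (3.1), $w_E(Y_0)\ge r\ln(1+e^{-1})>2r/7$. □

## 4. Cutting problem

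Fix $\rho>0$ and consider the following game on a compact convex set $Z\subset V$. We choose $q\in Z$, an opponent chooses a unit vector $u$, and $Z$ is replaced by

$$Z(q,u)=\{y\in Z:\langle u,y-q\rangle\le-\rho\}.$$

Call $Z$ *$r$-solvable* if we can force the set to become empty within $r$ rounds. Only the empty set is $0$-solvable.

By Proposition 3, $Y$ is $r$-solvable if $7w_V(Y)\le r\rho$, and the rule $q=q_\rho(Z)$ wins. We now show that it suffices to control the width in subspaces whose dimension depends only on $r$.

**PROPOSITION 4.** *Let $r\ge1$, and let a nonempty compact convex set $Y$ lie in a ball of radius $r\rho/14$. If $w_E(Y)\le r\rho/14$ whenever $\dim E\le r^{3r}$, then $Y$ is $r$-solvable.*

*Proof.* Let $y_0$ be the center of the ball. Suppose that a compact convex set $Z\subset Y$ is not $j$-solvable, where $j\ge1$. We first select a short list of replies for the opponent.

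Put $Z_0=Z$. As long as $Z_{i-1}\neq\emptyset$, let $q_i$ be its point nearest to $y_0$. Choose a unit vector $u_i$ such that $Z(q_i,u_i)$ is not $(j-1)$-solvable, and put

$$Z_i=\{y\in Z_{i-1}:\langle u_i,y-q_i\rangle\le-\rho/2\}.$$

If $Z_i\ne\emptyset$, the nearest point property gives

$$\|q_{i+1}-y_0\|^2\ge\|q_i-y_0\|^2+\|q_{i+1}-q_i\|^2\ge\|q_i-y_0\|^2+\rho^2/4.$$

So we reach the empty set after at most $\lfloor1+r^2/49\rfloor\le r^2$ steps. Call the sets $Z(q_i,u_i)$ the *children* of $Z$. Every $q\in Z$ satisfies $\langle u_i,q-q_i\rangle>-\rho/2$ for some $i$, and then

$$\langle u_i,y-q\rangle\le-\rho/2\quad\text{for all }y\in Z(q_i,u_i).\tag{4.1}$$

Assume now that $Y$ is not $r$-solvable. Taking children repeatedly, we obtain a tree of depth $r$ consisting of nonempty sets. It involves at most $r^2+r^4+\dots+r^{2r}\le r^{3r}$ vectors $u_i$. Let $E$ be their span and $P$ the orthogonal projection onto $E$.

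Descend the tree as follows. At $Z$, choose $q\in Z$ with $Pq=q_{\rho/2}(PZ)$, the centroid being computed in $E$, and pass to a child satisfying (4.1). Since $u_i\in E$, the projections of the visited sets satisfy the hypothesis of Proposition 3 with $\rho/2$ in place of $\rho$. Hence $r\rho/2<7w_E(Y)$, a contradiction. □

## 5. Solving an optimization problem on a convex set

**THEOREM 1.** *Let $M$ be a positive integer or $\infty$, and let $N=M^{3M}$. Suppose that $\Gamma_N(f)\le\Gamma$, and put $A=6272\,\Gamma D^2$. For every $\epsilon>0$ there is a deterministic method which finds $x\in C$ with $f(x)\le f(x^*)+\epsilon$ in at most*

$$1+31\sqrt{\frac A\epsilon}+\frac{2A}{M\epsilon}\tag{5.1}$$

*calls to an oracle with error $\epsilon/4$.*

**REMARK 1.** For $M=1$ this is the order of the Frank-Wolfe estimate. For $M=\infty$, that is, under a bound on the trace, the last term vanishes. In this case all queries after the first can be taken to be the explicit centroids of Section 3.

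*Proof.* Query $\nabla f(x_0)$. By Taylor's formula and convexity, the answer $s$ satisfies

$$f(s)\le f(x_0)+\langle\nabla f(x_0),x^*-x_0\rangle+\frac\epsilon4+\frac{\Gamma D^2}2\le f(x^*)+\frac\epsilon4+\frac A2 .$$

If $\epsilon>A$, we are done. Otherwise let $\gamma$ run downwards through the numbers $2^j\epsilon\le A$, $j\ge0$. The stage $\gamma$ starts with an error at most $2\gamma$, which is true at the first stage, and reduces it to at most $\gamma$.

To do so, put

$$r=\min\{M,\lceil\sqrt{A/\gamma}\,\rceil\},\qquad\delta=\min\{\gamma/4,\ r^2\gamma^2/A\},\tag{5.2}$$

and apply Lemma 1 below $\lceil\gamma/\delta\rceil\le4+A/(r^2\gamma)$ times. The number of calls in this stage is at most

$$4r+\frac A{r\gamma}\le9\sqrt{\frac A\gamma}+\frac A{M\gamma}.$$

Summation over the stages gives (5.1). □

The lemma says that $r$ well-chosen calls give the decrease guaranteed by about $r^2$ Frank-Wolfe steps with curvature $\Gamma$.

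**LEMMA 1.** *In the setting of Theorem 1, let $\gamma\ge\epsilon$, let $r,\delta$ be given by (5.2), and let $x\in C$. With at most $r$ calls one can find a convex combination $x'$ of $x$ and the answers such that $f(x')\le f(x)$. If $f(x)-f(x^*)\ge\gamma$, then moreover $f(x')\le f(x)-\delta$.*

*Proof.* Let $Y=Y_\delta(x)$ and $\rho=\gamma/(4D)$. Then $\sqrt{2\delta\Gamma}\le r\gamma/(56D)=r\rho/14$. By Propositions 2 and 4, $Y$ is $r$-solvable.

Follow a winning strategy, and send each of its points $q$ to the oracle. Let $s$ be the answer. If $\langle q,x-s\rangle<\gamma/2$, stop and return $x'=x$. Otherwise regard $u=(x-s)/\|x-s\|$ as the opponent's move. The first case cannot occur if $f(x)-f(x^*)\ge\gamma$, because $q\in Y$ implies

$$\langle q,x-s\rangle\ge\langle q,x-x^*\rangle-\frac\gamma4\ge f(x)-f(x^*)-\delta-\frac\gamma4\ge\frac\gamma2 .$$

A point $y$ with $\langle y,x-s\rangle\le\gamma/4$ satisfies $\langle u,y-q\rangle\le-\rho$, so it is not removed in this round. When the game ends, all of $Y$ has been removed. Thus each $y\in Y$ satisfies $\langle y,x-s\rangle>\gamma/4\ge\delta$ for some answer $s$.

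Let $x'$ minimize $f$ on the convex hull $S$ of $x$ and the answers, and put $y=\nabla f(x')$. The supremum defining $\psi_x(y)$ is attained at $z=x'-x$, and $x'$ minimizes $\langle y,\cdot\rangle$ on $S$. Therefore

$$f(x)-f(x')=\psi_x(y)+\max_{s\in S}\langle y,x-s\rangle .$$

Both terms are nonnegative. The first exceeds $\delta$ if $y\notin Y$, and the second does if $y\in Y$. □

We return to the problem of [1]. Let $V$ be a Euclidean Jordan algebra with the trace scalar product and cone of squares $\bar\Omega$. Let $\Delta=\{x\in\bar\Omega:\operatorname{tr}(x)=1\}$.

**COROLLARY 1.** *Let $m\ge2$, $0<\epsilon\le1$ and $\|a_i\|\le1$. Consider the system*

$$\langle a_i,x\rangle\le b_i,\quad i=1,\dots,m,\qquad x\in\Delta.$$

*One can either prove it infeasible or find $x\in\Delta$ of rank $O(\sqrt{\ln m}/\epsilon)$ violating each inequality by at most $\epsilon$. This takes $O(\sqrt{\ln m}/\epsilon)$ oracle calls, each of which returns, for some $q\in\operatorname{conv}\{a_i\}$, a primitive idempotent $s$ with $\langle q,s\rangle\le\lambda_{\min}(q)+\epsilon/8$.*

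*Proof.* Let $K=2\ln m/\epsilon$ and $f_K(x)=K^{-1}\ln\sum_ie^{K(\langle a_i,x\rangle-b_i)}$. By (5.16) and Lemma 1 of [1], $\Gamma_\infty(f_K)\le K$ and $\Delta$ has diameter at most $\sqrt2$. Apply Theorem 1 with $M=\infty$ and accuracy $\epsilon/2$, starting from a primitive idempotent. Proposition 4 of [1] gives the alternative, and Theorem 2 of [1] bounds the rank. Since $f_K(x+z)\le f_K(x)+\max_i\langle a_i,z\rangle$, every set $Y_\delta(x)$ lies in $\operatorname{conv}\{a_i\}$. □

## 6. Lower bounds and arbitrary norms

**THEOREM 2.** *For every norm $\nu$ as in Section 2 and every $k\ge2$,*

$$c_1\frac{\mu(k)}{k\ln^4k}\le\mathcal E_k(\nu)\le c_2\frac{\mu(k)\ln k}{k}.\tag{6.1}$$

*For the trace norm,*

$$\frac1{16(k+1)^2}\le\mathcal E_k(\nu)\le\frac{c_2}{k^2}.\tag{6.2}$$

*The upper bounds are attained by deterministic methods.*

**REMARK 2.** For the Schatten $p$-norm, $\tau(N)=N^{1-1/p}$, and $\mu(k)$ is within absolute factors of $\max\{1-1/p,1/k\}$. Uniformly in $1\le p\le\infty$, and up to powers of $\ln k$, the optimal error is therefore

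$$\frac{1-1/p}{k}+\frac1{k^2}.$$

The exponents skipped by the Schatten norms occur for $\nu(H)=\sum_j\lambda_j(H)/(\log_22j)^\theta$, $0\le\theta\le1$. Here $\tau(2^j)$ has order $j^\theta$, and the error is $k^{\theta-2}$ up to logarithms.

For the lower bound, consider the rooted tree of depth $k$ in which each inner node has $B=648(k+1)^5$ children. Index the coordinates of $\mathbf R^n$ by its nodes other than the root, so that $\ln n=O(k\ln k)$. A *path* $\pi=(v_1,\dots,v_k)$ leads from a child of the root to a leaf. Put

$$h(x)=\max_\pi\sum_{v\in\pi}x_v .$$

This function is convex, positively homogeneous and $\sqrt k$-Lipschitz. The next Proposition is proved in the Appendix.

**PROPOSITION 5.** *There is a convex $C^\infty$ function $f_0$ on $\mathbf R^n$ such that, everywhere,*

$$\nu(H_{f_0})\le1,\qquad h\le f_0\le h+R,\qquad\text{where }R=c_3\frac{k\ln^4k}{\mu(k)}.$$

*Proof of Theorem 2. Upper bounds.* If $M\le k$ and $\epsilon=10^4A/(Mk)$, then (5.1) is at most $k$. For the trace norm take $M=k$ and $\Gamma=1$. In general, let $j$ attain the minimum defining $\mu(k)$, and take

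$$M=\max\{1,\lfloor j/(3\log_22k)\rfloor\}\ge j/(6\log_22k).$$

Then $M^{3M}\le2^j$, so (2.1) allows $\Gamma=\tau(2^j)$. The resulting error is $O(\mu(k)\ln k/k)$.

*Lower bound in (6.2).* This is the example of [3], [4]. Let $l=2(k+1)$ and $f(x)=\|x\|^2/(2l)$. Let $C$ be the standard simplex in $\mathbf R^l$, and let $x_0$ and all answers be vertices. The output has at most $l/2$ nonzero coordinates, so its error is at least $1/(2l^2)$. Rescaling the diameter from $\sqrt2$ to $1$ gives the bound.

*Lower bound in (6.1).* We hide a random chain and let each call reveal one link, as in [18]. Put $d=3R$, $\kappa=3\sqrt k$ and $\eta=R/(k+1)$. On $\mathbf R^n\times\mathbf R$ consider

$$f(x,t)=f_0(x)+\kappa t .$$

Choose a path $\pi=(v_1,\dots,v_k)$ uniformly at random. Let $C$ be the convex hull of

$$G=\{(x,d):\|x\|\le2d\},\qquad p_j=(d\,e_{v_j},\,j\eta/\kappa)\ \ (1\le j\le k),\qquad p_*=(0,R/\kappa),$$

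where the $e_v$ are the coordinate vectors. Its diameter is at most $5d=15R$. The starting point is $(0,d)$. The oracle breaks ties in the order $G,p_1,\dots,p_k,p_*$, with a fixed rule inside $G$.

The linear function $\sum_{v\in\pi}x_v+\kappa t$ is a minorant of $f$, and it is at least $3R$ on $G$ and at each $p_j$. On the other hand, $f(p_*)\le2R$. So the error is at least $R$ unless the oracle returns $p_*$.

Run the method with a truncated oracle, which at call $i$ minimizes only over $G\cup\{p_1,\dots,p_i\}$. The $i$-th query $(y,\theta)$ then depends only on $v_1,\dots,v_{i-1}$ and the random choices of the method. We compare the truncated answer with the true one.

Suppose that $\theta\le\|y\|$. The minimum of the query over $G$ is

$$-2d\|y\|+\theta d\le-d\|y\|+\min\{0,\theta d\}.$$

The right side is a lower bound for its values at all $p_j$ and at $p_*$. Hence the two answers agree.

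Suppose that $\theta>\|y\|$. Normalize so that $\theta=\kappa$, and hence $\|y\|^2<9k$. The value at $p_j$ is $d\,y_{v_j}+j\eta$, and the value at $p_*$ is $(k+1)\eta$. Assume that

$$|y_{v_j}|<\frac\eta{2d}=\frac1{6(k+1)}\quad\text{for all }j\ge i.\tag{6.3}$$

Then $p_i$ is strictly better than $p_{i+1},\dots,p_k,p_*$, and again the answers agree.

At most $324k(k+1)^2$ coordinates of $y$ violate the inequality in (6.3). Given the past, each $v_j$ with $j\ge i$ is uniform on a set of at least $B$ nodes. So the probability that (6.3) fails at some call is at most $324k^3(k+1)^2/B\le1/2$.

Outside this event the true and the truncated runs coincide, and $p_*$ is never returned. For some path, therefore, the expected error is at least $R/2$. Replacing $C$ by $C/(15R)$ and $f(z)$ by $f(15Rz)/(15R)^2$, we obtain $\mathcal E_k(\nu)\ge1/(450R)$. □

## 7. Appendix

We prove Proposition 5. We will use the following standard consequence of Jensen's inequality: for $b\ge1$,

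$$\mathbf Ee^{\theta Z}\le b\,e^{\theta^2\sigma^2/2}\ \text{ for all }\theta>0\quad\Longrightarrow\quad\mathbf EZ\le\sigma\sqrt{2\ln b}.\tag{7.1}$$

Let $Q=2^J$ be the least power of two with $Q\ge k\ln n$, so that $J=O(\ln k)$. Let $L$ be any positive multiple of $Q$.

**LEMMA 2.** *Let $N\ge1$, and let $\xi_1,\dots,\xi_L$ be an adapted sequence in $\mathbf R^n$. Suppose that, given the past, $\xi_i$ is centered Gaussian with covariance $\Sigma_i/L$, where $0\preceq\Sigma_i\preceq I$ and $\operatorname{Tr}\Sigma_i\le N$. Then*

$$\mathbf E\,h(\xi_1+\dots+\xi_L)\le c_4\ln k\,\sqrt{k\ln(kN)}.$$

The covariances may follow the most promising branch of the tree. A union bound over all paths would put the logarithm of their number, $k\ln B$, in place of $\ln(kN)$.

*Proof.* For $t=0,\dots,Q$ put

$$X(t)=\sum_{i\le tL/Q}\xi_i,\qquad\omega_v(t)=\frac1L\sum_{i\le tL/Q}(\Sigma_i)_{vv}.$$

Call $v$ *heavy* at time $t$ if $\omega_v(t)\ge1/Q$. Since $\sum_v\omega_v(t)\le N$, there are at most $NQ$ heavy nodes. Let $T_t$ consist of the heavy nodes and their ancestors other than the root. These sets increase with $t$, and $T_t$ is known at time $t$. Also $T_0=\emptyset$ and $|T_t|\le NQk$.

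Let $t_v$ be the first time at which $v\in T_t$, or $Q$ if there is none. For every path $\pi$,

$$\sum_{v\in\pi}X_v(Q)\le k\max_vX_v(t_v)+\sum_{v\in\pi}\big(X_v(Q)-X_v(t_v)\big).\tag{7.2}$$

*The first term.* The node $v$ is not heavy at time $t_v-1$, and $\omega_v$ grows by at most $1/Q$ per unit of time. Hence $\omega_v(t_v)\le2/Q$. Optional stopping for the martingale $\exp(\theta X_v-\theta^2\omega_v/2)$ gives $\mathbf Ee^{\theta X_v(t_v)}\le e^{\theta^2/Q}$. By (7.1), the first term in (7.2) has expectation at most $2k\sqrt{\ln n/Q}\le2\sqrt k$.

*The second term.* Split $[t_v,Q]$ into maximal dyadic intervals. They have the form

$$I=[a,a+2^j],\qquad0\le j<J,\quad0<a<Q,\quad a\text{ an odd multiple of }2^j.\tag{7.3}$$

Such an interval occurs exactly when $a-2^j<t_v\le a$. Let $S_I(\pi)$ be the set of $v\in\pi$ for which this holds.

Call a set of consecutive nodes of a path a *segment*. The times $t_v$ are nondecreasing along $\pi$, so $S_I(\pi)$ is a segment contained in $T_a$. For fixed $j$ these segments are disjoint.

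For an interval (7.3) and a nonempty segment $S$ put

$$Z_{I,S}=\big(|S|\,2^j/Q\big)^{-1/2}\sum_{v\in S}\big(X_v(a+2^j)-X_v(a)\big).$$

Since $\Sigma_i\preceq I$, the conditional expectation of $e^{\theta Z_{I,S}}$ at time $a$ is at most $e^{\theta^2/2}$. The segments contained in $T_a$ are known at that time, and at most $NQk^2$ of them are nonempty. There are fewer than $Q$ intervals (7.3). Let $Z$ be the maximum of $0$ and all $Z_{I,S}$ with $S\subset T_a$. Then (7.1) gives

$$\mathbf EZ\le\sqrt{2\ln(1+NQ^2k^2)}.$$

For fixed $j$ there are at most $Q/2^j$ intervals, and $\sum_I|S_I(\pi)|\le k$. By the Cauchy-Schwarz inequality, the second term in (7.2) is at most

$$Z\sum_{j<J}\ \sum_{|I|=2^j}\sqrt{|S_I(\pi)|\,2^j/Q}\le ZJ\sqrt k .$$

This holds simultaneously for all paths, and the result follows. □

*Proof of Proposition 5.* Let $\Lambda$ be the diagonal matrix with entries $1/\tau(j)$, $j=1,\dots,n$. Let $g_1,\dots,g_L$ be independent standard Gaussian vectors. Let $U_i$ be an orthogonal matrix depending measurably on $g_1,\dots,g_{i-1}$, and put $X=L^{-1/2}\sum_iU_i\Lambda^{1/2}g_i$. We claim that

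$$\mathbf E\,h(X)\le\alpha:=c_5\sqrt{k/\mu(k)}\,\ln^2k.\tag{7.4}$$

Split the indices $j\le n$ into the groups $2^a\le\log_2(2j)<2^{a+1}$, $a=0,1,\dots$. Splitting $\Lambda^{1/2}$ accordingly, write $X=\sum_aX^{(a)}$. By (2.2), on the group $a$ we have

$$\tau(j)\ge\tau_a:=\mu(k)\min\{2^a,k\}/3.$$

So Lemma 2 applies to $\sqrt{\tau_a}\,X^{(a)}$ with $N=2^{2^{a+1}}$. Since $h$ is sublinear,

$$\mathbf E\,h(X)\le c_6\ln k\,\sqrt{\frac k{\mu(k)}}\sum_{2^a\le\log_2(2n)}\sqrt{\frac{2^a+\ln k}{\min\{2^a,k\}}}.$$

The terms with $2^a\le k$ add up to $O(\ln k)$. The others add up to $O(\sqrt{\ln k})$, because $\ln n=O(k\ln k)$. This proves (7.4).

Now let $g$ be a standard Gaussian vector, put $\xi_U=L^{-1/2}U\Lambda^{1/2}g$, and define

$$\phi_0=h,\qquad\phi_{i+1}(x)=\max_{U\in O(n)}\mathbf E\,\phi_i(x+\xi_U).$$

All $\phi_i$ are convex and $\sqrt k$-Lipschitz, and $\phi_i\le\phi_{i+1}$ by Jensen's inequality. Nearly maximizing matrices can be chosen measurably from a countable dense subset of $O(n)$. Hence $\phi_L(x)$ is the supremum of $\mathbf E\,h(x+X)$ over the sequences $U_i$ considered above. By sublinearity and (7.4), $\phi_L\le h+\alpha$.

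The average $\phi=L^{-1}\sum_{i=0}^{L-1}\phi_i$ therefore satisfies $h\le\phi\le h+\alpha$. For all $x$ and $U$, telescoping gives

$$\mathbf E\,\phi(x+\xi_U)-\phi(x)\le\frac{\phi_L(x)-\phi_0(x)}L\le\frac\alpha L.\tag{7.5}$$

Let $F$ be the convolution of $\phi$ with an even $C^\infty$ probability density which is supported in the ball of radius $\alpha/\sqrt k$ and does not depend on $L$. Then $F$ is convex, $h\le F\le h+2\alpha$, and $F$ also satisfies $\mathbf EF(x+\xi_U)-F(x)\le\alpha/L$.

Since $\phi$ is $\sqrt k$-Lipschitz, the third derivatives of $F$ are bounded independently of $L$. Taylor's formula yields

$$\tfrac12\operatorname{Tr}\big(H_F(x)U\Lambda U^T\big)\le\alpha+O(L^{-1/2}),$$

where the implied constant does not depend on $x$, $U$ or $L$. Fix $L$ so large that the right side is at most $2\alpha$. Take for the columns of $U$ the eigenvectors of $H_F(x)$, in the order of decreasing eigenvalues. By (2.1),

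$$\nu(H_F(x))\le\sum_j\frac{\lambda_j(H_F(x))}{\tau(j)}\le4\alpha .$$

The function $f_0(x)=4\alpha F(x/(4\alpha))$ has the required properties, with $R=8\alpha^2$. □

## 8. Concluding remarks

We have determined, up to logarithmic factors, how a global bound on any unitarily invariant norm of the Hessian affects the number of linear minimizations. The trace bound proved in [1] improves the rate from $1/k$ to $1/k^2$, and no other Schatten norm improves its exponent.

Our estimates concern oracle calls. The method for the trace needs centroids of log-concave densities, and Proposition 4 only proves that a winning strategy exists. We make no claim about arithmetic cost. The lower bound in (6.1) uses specially constructed sets in dimension $\exp(O(k\ln k))$, so it does not exclude better rates on a particular generalized simplex. We do not know whether the rate $1/k^2$ can be reached with a nearly linear number of gradient evaluations.
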